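\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Tnot}{T^{(0)}}

\title{Exact recovery of arbitrary locations\\ when most pairwise directions are corrupted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $n$ points in $\R^d$, $d\ge3$, up to translation and scale, from pairwise directions of which an adversary may corrupt the great majority. We give a deterministic polynomial-time algorithm that works on every sufficiently good expander, including graphs of constant degree. It outputs a list of constant size containing an exact copy of every configuration that meets two combinatorial conditions: its consistent edges form a constant fraction of every cut, and at each point they outnumber, by a margin, the edges that support any one alternative position. The only geometric assumption is that no four points are coplanar. In particular, a constant-size list is attained whenever the corrupted fraction at each point is below $1/2$, and a single answer when it is below $1/4$. Both thresholds are sharp. The main step is an approximation scheme for maximum consensus on expanders. It makes no assumption on the data and applies to every semialgebraic Lipschitz model of pairwise measurements, including relative poses with unknown rotations.
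\end{abstract}

\section{Introduction}

Suppose that unknown points $t^{(0)}_1,\dots,t^{(0)}_n\in\R^d$ are attached to the vertices of a graph $G=([n],E)$, and that each edge reports a nonzero vector $v_{ij}=-v_{ji}$. There is a hidden partition $E=E_g\sqcup E_b$ such that
\begin{equation}\label{eq:model}
t^{(0)}_i-t^{(0)}_j\in\R_{>0}\,v_{ij}\quad\text{for } ij\in E_g,
\qquad v_{ij}\text{ is arbitrary for } ij\in E_b .
\end{equation}
The goal is to find the points up to translation and scale. For $d=3$ this is the camera location step of Structure from Motion. Mismatched images make outliers common there, and repeated structures in a scene produce outliers that agree with one another.

Practical methods include outlier filters \cite{WS,SL,TriDE} and the convex program LUD \cite{OS}. The first exact recovery theorem under adversarial corruption is due to Hand, Lee and Voroninski \cite{HLV}. For i.i.d.\ Gaussian locations in $\R^3$ and $G\sim G(n,p)$, their program ShapeFit tolerates of order $np^5/\log^3n$ bad edges at each vertex. In dimension $\Omega(\log n)$ it tolerates a small constant fraction when $p$ is constant. For the same three-dimensional model, Lerman, Shi and Zhang \cite{LSZ} obtained order $np^{7/3}/\log^{9/2}n$ for LUD. The strongest guarantee we know, by Li, Shi and Lerman \cite{CS25}, allows order $np/\sqrt{\log n}$ when $p=\Omega(\sqrt{\log n/n})$. These theorems need well-spread locations, a graph rich in triangles, and a small minority of outliers.

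The authors of \cite{HLV} also pointed out a limit to what is possible. If half of the observations at a camera support a false position, then that camera cannot be placed. We show that this local ambiguity and poor connectivity of the good edges are essentially the only obstacles, provided a list of constant size is an acceptable answer. The locations may be clustered, nearly collinear, or spread over exponentially many scales, and they may depend on the graph. The graph may have constant degree and no short cycles. The corrupted fraction may be any constant below one.

Returning a list is a standard response to a majority of outliers \cite{CSV}, and it has been used in geometric perception \cite{Car}. We reach it through \emph{maximum consensus}, the problem of agreeing with as many observations as possible. General versions of this problem are hard to approximate \cite{CCN,TAC}. Two kinds of approximation schemes come closest to ours. For dense instances with real unknowns there are the schemes of Cohen-Addad et al.\ \cite{CA} for low-rank approximation; see also \cite{FED} for Euclidean distances. For sparse expanders there is the scheme of Barak, Raghavendra and Steurer \cite{BRS}, which needs a finite alphabet of bounded size. Our problem has both a sparse graph and real unknowns, and we introduce a method for that combination.

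\subsection{Problem formulation}

The input is $G$ together with nonzero integer vectors $v_{ij}\in\mathbb Z^d$. This covers all rational locations, and running times are polynomial in the bit length of the input. Inexact data are treated in Section~\ref{sec:noise}.

A \emph{configuration} is a tuple $T=(t_1,\dots,t_n)$ of points of $\R^d$. It is in \emph{general position} if every four of its points are affinely independent. A \emph{homothety} is a map $x\mapsto sx+w$ with $s>0$. Two configurations have the same \emph{shape} if a homothety carries one to the other. Put
\[
E(T)=\{ij\in E: t_i-t_j\in\R_{>0}v_{ij}\},\qquad
\nu_i(w;T)=|\{j: ij\in E,\ w-t_j\in\R_{>0}v_{ij}\}| .
\]
Thus $E(T)$ is the set of observations that agree with $T$, and $\nu_i(w;T)$ counts the observations that support placing vertex $i$ at $w$. Let $D=2|E|/n$, let $A$ be the adjacency matrix of $G$, and let $J$ be the all-ones matrix.

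\begin{definition}
A graph $G$ with at least one edge is a \emph{$\lambda$-expander} if all degrees lie in $[(1-\lambda)D,(1+\lambda)D]$ and $\|A-\frac DnJ\|_{\rm op}\le\lambda D$.
\end{definition}

For fixed $\lambda$, examples are large complete graphs, non-bipartite Ramanujan graphs of degree at least $4/\lambda^2$, and, with high probability, $G(n,p)$ with $np\ge C_\lambda\log n$ \cite{FO}.

\begin{definition}
A set $H\subseteq E$ is \emph{$\eps$-connected} if at least $\eps D|S|$ edges of $H$ leave each set $S$ of at most $n/2$ vertices. A configuration $T$ is \emph{$\eps$-supported} if
\begin{enumerate}
\item $E(T)$ is $\eps$-connected, and
\item $\nu_i(t_i;T)\ge\nu_i(w;T)+\eps D$ for every $i$ and every $w\neq t_i$.
\end{enumerate}
\end{definition}

Each condition excludes a real ambiguity. If $E(T)$ is disconnected, one component can be translated freely without losing any agreement. If many vertices have two equally supported positions, there can be exponentially many solutions (Section~\ref{sec:thresholds}). Neither condition requires a majority. For instance, Condition~2 holds for $\Tnot$ in general position if each vertex $i$ has at least $2\eps D+1$ good edges and no point lies on more than $\eps D$ of its bad rays $t^{(0)}_j+\R_{>0}v_{ij}$.

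\subsection{Main results}

Our first result recovers all supported configurations at once.

\begin{theorem}\label{thm:list}
Fix $d\ge3$ and $\eps>0$. There exist $\lambda>0$, $k\in\mathbb N$ and a deterministic polynomial-time algorithm with the following property. Given a $\lambda$-expander and arbitrary directions on its edges, the algorithm outputs at most $k$ configurations, and every $\eps$-supported configuration in general position has the same shape as one of them.
\end{theorem}

Recovery is exact at all $n$ vertices. If the outliers describe a second supported scene, the list contains that scene too. In the corruption model of \cite{HLV}, which bounds only the number $\deg_b(i)$ of bad edges at each vertex, we obtain two thresholds.

\begin{theorem}\label{thm:thresholds}
Fix $d\ge3$ and $\gamma\in(0,1)$. Consider instances of \eqref{eq:model} in which $G$ is a $\lambda$-expander, $\Tnot$ is in general position, and $\deg_b(i)\le\gamma\deg(i)$ for all $i$. For small enough $\lambda=\lambda(d,\gamma)>0$ the following hold.
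\begin{enumerate}
\item If $\gamma<1/2$, one can compute in polynomial time $O_{d,\gamma}(1)$ configurations, one of which has the shape of $\Tnot$. If $\gamma>1/2$, the same data can arise from $2^{\Omega(n)}$ different shapes.
\item If $\gamma<1/4$, one can compute the shape of $\Tnot$ in polynomial time. If $\gamma>1/4$, the same data can arise from two different shapes.
\end{enumerate}
\end{theorem}

Both theorems rest on the following approximation scheme, which needs neither a ground truth nor general position.

\begin{theorem}\label{thm:consensus}
Fix $d\ge2$ and $\eps>0$. There exist $\lambda>0$ and a deterministic polynomial-time algorithm that, given a $\lambda$-expander, arbitrary directions and a set $F\subseteq E$, outputs a rational configuration $X$ with
\[
|E(X)\cap F|\ \ge\ \max_{T\in(\R^d)^n}|E(T)\cap F|-\eps|E| .
\]
\end{theorem}

We deduce this from Theorem~\ref{thm:general}, which allows noise and general semialgebraic measurements. These results concern what is possible in polynomial time. The constants $k$ and $1/\lambda$ and the exponent of the running time are very large, and we do not propose the algorithm for practical use.

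\subsection{Intuition}

On a dense graph one can guess the positions of a few anchor vertices and place the others from their edges to the anchors. On a sparse graph almost no vertex has such an edge. We use a bounded set of whole configurations, called a \emph{committee}, in place of the anchors.

For each edge and each coordinate of its observation, the members of the committee make predictions. The nearest prediction above and the nearest prediction below bracket the observed value. The position of the true measurement inside this bracket is a semialgebraic condition on the two endpoints. By semialgebraic regularity, it can be reproduced on most edges by choosing each vertex from a bounded list, and the lists depend on only a bounded number of real parameters. On an expander we can search all such lists. This yields a new configuration that shortens a constant fraction of the brackets by a constant factor.

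We cannot keep every new configuration, because the lists grow with the size of the committee. We therefore treat the two ends of each bracket as voters, who elect a committee of fixed size from all configurations found so far. An election may lose much of the progress on individual edges. An entropy argument shows that the process nevertheless stops after polynomially many rounds. Progress is measured only by comparing predictions on the same edge, so the conditioning of the geometry never enters.

\subsection{Organization of the paper}

Section~\ref{sec:consensus} proves the general consensus theorem and Theorem~\ref{thm:consensus}. Section~\ref{sec:exact} proves Theorems~\ref{thm:list} and~\ref{thm:thresholds}. Section~\ref{sec:noise} gives consequences for noisy data and unknown orientations.

\subsection{Notation}

Throughout, $G$ is a $\lambda$-expander, and \emph{every lemma about $G$ assumes that $\lambda$ is small enough in terms of the fixed parameters}. A quantity is \emph{bounded} if it has a bound that depends only on those parameters. Such a bound never depends on $n$ or on the data. Error parameters $\eps,\delta$ are taken rational and at most $1$.

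Let $e(P,Q)$ count the ordered pairs in $P\times Q$ that are edges. The definition of an expander gives
\begin{equation}\label{eq:mixing}
\Bigl|e(P,Q)-\tfrac Dn|P||Q|\Bigr|\le\lambda D\sqrt{|P||Q|}.
\end{equation}
Testing $A-\frac DnJ$ on the difference of the basis vectors of two adjacent vertices gives $n>D\ge1/\lambda$. We write $\P_u$ for the proportion of elements $u$ of a finite multiset that have a given property.

\section{Proof of approximate maximum consensus}\label{sec:consensus}

The proof has three ingredients.
\begin{itemize}
\item Configurations that depend simply on a committee can be searched efficiently (Lemma~\ref{lem:search}).
\item Small undominated committees exist, and they can be beaten only polynomially many times (Lemmas~\ref{lem:committee} and~\ref{lem:entropy}).
\item Simple configurations bracket the measurements of any given configuration (Lemma~\ref{lem:bracket}).
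\end{itemize}

\subsection{Consensus theorem for semialgebraic measurements}

Let $\Omega=[-1,1]^a$. A \emph{measurement model} is a family of maps $f_\rho:\Omega\times\Omega\to[-1,1]^b$, $0<\rho\le1$, such that $(x,y,\rho)\mapsto f_\rho(x,y)$ is semialgebraic over $\Q$ and $f_\rho$ is $O(1/\rho)$-Lipschitz. In this section configurations lie in $\Omega^n$, and edges are written $e=ij$ with $i<j$. Given data $v_e\in[-1,1]^b$, let
\[
E_\eta(x)=\{e=ij\in E:\ \|f_\rho(x_i,x_j)-v_e\|_2\le\eta\}.
\]

\begin{theorem}\label{thm:general}
Fix a measurement model and $\eps>0$. There exist $\lambda>0$ and a deterministic algorithm that, given a $\lambda$-expander, a set $F\subseteq E$, rational data $v_e$ and rational $\rho\in(0,1]$, $\eta>0$, outputs a rational $x\in\Omega^n$ with
\[
|E_{(1+\eps)\eta}(x)\cap F|\ \ge\ \max_{t\in\Omega^n}|E_\eta(t)\cap F|-\eps|E| .
\]
Its running time is polynomial in the bit length of the input.
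\end{theorem}

The expansion required does not depend on $\rho$ or $\eta$, and both may be exponentially small. From now on the model is fixed. We write $f=f_\rho$ and denote its coordinates by $f^c$, $c\in[b]$.

\subsection{Semialgebraic relations on expanders}

A set has \emph{complexity} at most $M$ if it is a Boolean combination of at most $M$ polynomial inequalities of degree at most $M$ in at most $M$ variables. The coefficients are arbitrary real numbers. The complexity of a map is that of its graph. In particular, the complexity of $f$ is bounded uniformly in $\rho$. In the length of a first-order formula, each coefficient counts as one symbol. We use four known facts.

\begin{itemize}
\item[(F1)] \emph{Elimination and choice} \cite{vdD}. A set defined by a first-order formula of bounded length over the reals has bounded complexity. If $S\subseteq\R^p\times\R^q$ has bounded complexity, some map of bounded complexity selects a point from each nonempty fiber of $S$.

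\item[(F2)] \emph{Sampling} \cite[Fact 2.2]{ChS}. Fix $M,\delta$. Every finite multiset in $\R^q$ has a sample of bounded size, with repetitions allowed, in which the proportion of each set of complexity at most $M$ is correct to within $\delta$. This holds because those sets have bounded VC dimension.

\item[(F3)] \emph{Cuttings} \cite[Claim 3.5]{ChS}. Fix $M,\delta$. Given $n$ subsets of $\R^q$ of complexity at most $M$, one can cover $\R^q$ by boundedly many sets of bounded complexity, called chambers, so that each chamber is contained in or disjoint from all but $\delta n$ of the given subsets.

\item[(F4)] \emph{Computation in bounded dimension} \cite{BPR}. Given any number of first-order formulas of bounded length, with rational coefficients and the same free variables, one can list in polynomial time all realizable patterns of truth values. For each pattern one also obtains a point that realizes it. Its coordinates are algebraic of bounded degree and can be approximated to $B$ bits in time polynomial in $B$ and the input length.
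\end{itemize}

Given points $p_1,\dots,p_n\in\R^q$, some relations on $\R^q\times\R^q$, and a partition of $\R^q$ into cells, call $(i,j)$ \emph{homogeneous} if each relation is constant on the product of the cells of $p_i$ and $p_j$. This is a condition on the whole cells, including points other than the $p_i$. The next lemma transfers the semialgebraic regularity lemma \cite{FGLNP,ChS} to $G$.

\begin{lemma}\label{lem:regular}
Fix $M,\delta$. Take any $p_1,\dots,p_n\in\R^q$ and at most $M$ relations of complexity at most $M$.
\begin{enumerate}
\item[(a)] There is a partition into boundedly many cells of bounded complexity for which all but $\delta|E|$ edges are homogeneous in both orientations.
\item[(b)] For each relation, the proportion of ordered edges that satisfy it is within $\delta$ of the proportion of all ordered pairs that satisfy it.
\end{enumerate}
\end{lemma}

\begin{proof}
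For each relation $\mathcal R$, apply (F3) with error $\delta/(4M)$ to the sets $\mathcal R(\cdot,p_j)$. Classify each $p\in\R^q$ by recording, for every $\mathcal R$, which chambers contain $p$, which are contained in $\mathcal R(\cdot,p)$, and which are disjoint from $\mathcal R(\cdot,p)$. By (F1) this gives a bounded number $m$ of cells of bounded complexity. For each $i$, fixing one chamber containing $p_i$ for each relation shows that $(i,j)$ is homogeneous for all but $\delta n/4$ indices $j$.

The cells induce a partition of $[n]$. By \eqref{eq:mixing}, for any union of products of parts, its proportions of ordered edges and of ordered pairs differ by at most $\frac\lambda n(\sum_P\sqrt{|P|})^2\le\lambda m\le\delta/4$. Applied to the inhomogeneous pairs, this gives (a). Each relation lies between two such unions that differ in at most $\delta n^2/4$ pairs, which gives (b).
\end{proof}

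\subsection{Searching among simple configurations}

We begin with finite alphabets. The following lemma combines the rank bound of \cite{BRS} with subspace enumeration \cite{Kol}; we include a proof of the form we need. A \emph{labeling} is a vector $y\in\{0,1\}^{[n]\times[L]}$ with exactly one $1$ for each vertex.

\begin{lemma}\label{lem:finite}
Fix $L,\delta$. Let $W$ be a symmetric $0/1$ matrix indexed by $[n]\times[L]$, with $W_{(i,l),(j,l')}=0$ unless $i$ and $j$ are adjacent. In polynomial time one can compute
\begin{enumerate}
\item[(a)] a set $\mathcal N$ of boundedly many vectors such that every labeling $y$ has $\|Wy-z\|_1\le\delta Dn$ for some $z\in\mathcal N$;
\item[(b)] a labeling $y$ for which $y^\top Wy$ is within $2\delta Dn$ of its maximum.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta=\delta/(2\sqrt L)$ and $\hat A=A\otimes J_L$. Then $W\le\hat A$ entrywise, $\|\hat A\|_{\rm op}\le2DL$, and $\|\hat A-\frac DnJ\|_{\rm op}\le\lambda DL$. Let $\Pi$ be the spectral projector of $W$ for the eigenvalues at least $\theta D$, and suppose its rank is $r\ge1$. Define $\pi_p=\Pi_{pp}^{1/2}$ and $Z_{pq}=\Pi_{pq}^2/(\pi_p\pi_q)$, with $0/0=0$. The matrix $Z$ is positive semidefinite with trace $r$, and $\sum Z_{pq}\le\sum|\Pi_{pq}|\le nL\sqrt r$. By Cauchy--Schwarz,
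\[
(r\theta D)^2\le\Bigl(\sum_{p,q}\hat A_{pq}|\Pi_{pq}|\Bigr)^2
\le(\pi^\top\hat A\pi)\,\langle\hat A,Z\rangle
\le 2DLr\cdot DL(\sqrt r+\lambda r).
\]
For $\lambda\le\theta^2/(4L^2)$ this gives $r\le16L^4/\theta^4$. The same bound holds for the eigenvalues at most $-\theta D$.

Hence every $Wy$ lies within Euclidean distance $\theta D\sqrt n$ of the ball of radius $2DL\sqrt n$ in a subspace of bounded dimension. Let $\mathcal N$ be a rational $\theta D\sqrt n$-net of this ball, of bounded size. Approximate eigenvectors suffice to compute it. Since $\|\cdot\|_1\le\sqrt{nL}\,\|\cdot\|_2$, we obtain (a).

For each $z\in\mathcal N$, maximize $\langle z,\bar y\rangle$ over the convex hull of the labelings subject to $\|W\bar y-z\|_1\le\delta Dn$. This is a linear program of polynomial size. If $z$ corresponds to an optimal labeling $y$, then
\[
\bar y^\top W\bar y\ge\langle z,\bar y\rangle-\delta Dn\ge\langle z,y\rangle-\delta Dn\ge y^\top Wy-2\delta Dn .
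\]
The quadratic form is affine in the variables of each vertex. So $\bar y$ can be rounded one vertex at a time without loss, which proves (b).
\end{proof}

A \emph{committee} is a tuple $C=(x^1,\dots,x^k)$ of configurations. Write $C_i=(x^1_i,\dots,x^k_i)\in\Omega^k$. A configuration $x$ is \emph{$M$-simple over $C$} if there are maps $g_1,\dots,g_M:\Omega^k\to\Omega$ of complexity at most $M$ such that
\[
x_i\in\{g_1(C_i),\dots,g_M(C_i)\}\qquad\text{for all } i .
\]
The choice among these $M$ points may vary arbitrarily with $i$.

\begin{lemma}\label{lem:search}
Fix $k,M,\delta$. Suppose we are given a rational committee $C$ of size $k$ and, for each edge $e=ij$, a constraint $\Phi_e(x_i,x_j)$ expressed by a formula of bounded length with rational coefficients. In polynomial time one can approximate, to any given number of bits, a configuration that satisfies at most $\delta|E|$ fewer constraints than the best $M$-simple configuration over $C$.
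\end{lemma}

\begin{proof}
The graphs of $g_1,\dots,g_M$ are described by one of boundedly many Boolean formats and a coefficient vector $\zeta$ of bounded dimension. Fix a format. For arbitrary $\zeta$, let $g_l(\zeta,X)$ be the point $y\in\Omega$ such that $(X,y)$ lies in the $l$th described set, if there is exactly one such point, and let it be $0$ otherwise. Each statement
\[
\Phi_e\bigl(g_l(\zeta,C_i),\,g_{l'}(\zeta,C_j)\bigr),\qquad e=ij\in E,\quad l,l'\in[M],
\]
is a formula in $\zeta$ of bounded length with rational coefficients. By (F4) we can list all their joint truth tables, with a witness $\zeta$ for each. A truth table defines a symmetric matrix $W$ for which $y^\top Wy$ is twice the number of constraints satisfied by the labeling $y$. Apply Lemma~\ref{lem:finite}(b) with error $\delta/2$ to every table of every format, and keep the best result. The loss is at most $\delta Dn/2=\delta|E|$. The chosen points $g_l(\zeta,C_i)$ can be approximated by (F4).
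\end{proof}

\subsection{Undominated committees}

For finitely many candidates, the next lemma is a weak form of a theorem of Jiang, Munagala and Wang \cite{JMW}; see also \cite{CLRVW}. The proof starts from their minimax argument. Put $k_0(\delta)=\lceil2/\delta\rceil^2$.

\begin{lemma}\label{lem:committee}
Let $S$ be a nonempty compact metric space. Let each voter $u$ in a finite multiset have a continuous utility $\varphi_u:S\to\R$. Then there is a $k_0(\delta)$-tuple $C$ of points of $S$ such that
\[
\P_u\Bigl[\varphi_u(y)>\max_{x\in C}\varphi_u(x)\Bigr]\le\delta\qquad\text{for every } y\in S .
\]
\end{lemma}

We call such a tuple \emph{$\delta$-undominated} in $S$.

\begin{proof}
Suppose first that $S$ is finite, and let $h=\lceil2/\delta\rceil$. For nonempty $Y,Y'\subseteq S$ let $\omega(Y,Y')=\P_u[\max_Y\varphi_u>\max_{Y'}\varphi_u]$. If $Y_0,\dots,Y_h$ are i.i.d.\ random sets, then by symmetry
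\begin{equation}\label{eq:symmetry}
\Ex\,\omega(Y_0,Y_1\cup\dots\cup Y_h)\le\frac1{h+1}.
\end{equation}
Apply this to random singletons. By the minimax theorem there is a random set $Y$ of size at most $h$ with $\Ex\,\omega(\{y\},Y)\le1/(h+1)$ for every $y$. Now apply \eqref{eq:symmetry} to copies of $Y$. This gives a fixed set $C$ of size at most $h^2$ with $\Ex\,\omega(Y,C)\le1/(h+1)$. Since $\omega(\{y\},C)\le\omega(\{y\},Y)+\omega(Y,C)$, the set $C$ is $\delta$-undominated.

In general, take undominated tuples in finer and finer finite nets of $S$, and pass to a convergent subsequence. A voter who strictly prefers $y$ to the limit tuple also strictly prefers a nearby net point to the approximating tuples, from some index on. So the limit is $\delta$-undominated.
\end{proof}

The following lemma bounds how often a new candidate can beat a committee that no earlier candidate beats.

\begin{lemma}\label{lem:entropy}
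Let $0<\beta\le1$, $h=\lceil4/\beta\rceil$ and $\kappa=\beta/(4h)$. Let $\ell_1,\dots,\ell_R$ and $m_1,\dots,m_R$ be functions from a finite set of voters to $\{0,\dots,N\}$. Suppose that
\[
\P_u[\ell_s(u)>m_s(u)]\ge\beta\quad\text{for all } s,\qquad
\P_u[\ell_r(u)>m_s(u)]\le\kappa\quad\text{for all } r<s .
\]
Then $R\le2(N+1)^{6/\beta^2}$.
\end{lemma}

\begin{proof}
For any $r_1,\dots,r_h<s$, a union bound gives
\begin{equation}\label{eq:beats}
\P_u\Bigl[\ell_s(u)>\max_j\ell_{r_j}(u)\Bigr]\ge\beta-h\kappa=\tfrac34\beta .
\end{equation}
For an interval $I\subseteq[R]$, let $p^u_I$ be the law of $\ell_s(u)$ when $s$ is uniform in $I$. Let $I$ and $I'$ be consecutive intervals of equal length, with $I$ first. Consider the probability that one sample strictly exceeds $h$ independent samples from $p^u_I$. If that sample is drawn from $p^u_I$, the probability is at most $1/(h+1)\le\beta/4$. If it is drawn from $p^u_{I'}$, the probability is at least $3\beta/4$ on average over $u$, by \eqref{eq:beats}. So the total variation distance $\Delta_u$ between the two laws has average at least $\beta/2$.

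Let $\mathsf H$ denote entropy in nats. By Pinsker's inequality,
\[
\mathsf H(p^u_{I\cup I'})-\frac{\mathsf H(p^u_I)+\mathsf H(p^u_{I'})}2
=\frac{\mathrm{KL}(p^u_I\,\|\,p^u_{I\cup I'})+\mathrm{KL}(p^u_{I'}\,\|\,p^u_{I\cup I'})}2
\ge\frac{\Delta_u^2}2 .
\]
The right side has average at least $\beta^2/8$. By induction on $q$, every interval of length $2^q$ has average entropy at least $q\beta^2/8$. Entropy is at most $\ln(N+1)$. Take $q=\lfloor\log_2R\rfloor$ and use $8\ln2<6$.
\end{proof}

\subsection{Simple configurations bracket the truth}

It is essential in the next lemma that $K$ does not depend on the size of the committee.

\begin{lemma}\label{lem:bracket}
Fix $\delta,k,M$. There exist $K$, depending only on $\delta$ and $b$, and a bounded $M'$ with the following property. Let $C$ be a committee of size $k$. Let $\mathcal T$ be a set of at most $M$ test functions $\Omega^k\times\Omega^k\to\R$ of complexity at most $M$, and let $t\in\Omega^n$. Then there are $K$-tuples $Y_i$ of points of $\Omega$ such that every $x\in\prod_iY_i$ is $M'$-simple over $C$, and all but $\delta|E|$ edges $ij$ satisfy the following for all $c\in[b]$ and $\sigma\in\{\pm1\}$.
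\begin{enumerate}
\item[(a)] If $\tau\in\mathcal T$ and $\sigma f^c(t_i,t_j)\le\sigma\tau(C_i,C_j)$, then $\sigma f^c(y,y')\le\sigma\tau(C_i,C_j)$ for all $(y,y')\in Y_i\times Y_j$.
\item[(b)] $\sigma f^c(y,y')\ge\sigma f^c(t_i,t_j)$ for some $(y,y')\in Y_i\times Y_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:regular}(a), with error $\delta/2$, to the points $(C_i,t_i)$ and to the relations $\sigma f^c(y,y')\le\sigma\tau(X,X')$ between $(X,y)$ and $(X',y')$. For a cell $P$ and $X\in\Omega^k$, let $S_P(X)$ be the closure of $\{y\in\Omega:(X,y)\in P\}$. Put $S_i=S_P(C_i)$, where $P$ is the cell of $(C_i,t_i)$. Then $S_i$ is compact and contains $t_i$. By continuity of $f$, property (a) holds on every homogeneous edge as long as each $Y_i$ lies in $S_i$.

We use the following selection procedure twice. Consider a finite multiset of voters $(p,c,\sigma)$ with $p\in\Omega$, whose utilities are all of the form $\sigma f^c(\cdot,p)$ or all of the form $\sigma f^c(p,\cdot)$. Let $\delta'>0$ and $K'=k_0(\delta'/2)$. The voters who strictly prefer a given point to all points of a given $K'$-tuple form a set of bounded complexity. By (F2), one sample of bounded size estimates the proportions of all these sets to within $\delta'/2$. By Lemma~\ref{lem:committee}, every nonempty $S_P(X)$ contains a $K'$-tuple that is $\delta'/2$-undominated for the sample. Such a tuple is $\delta'$-undominated for the full multiset. Being undominated for the sample is a first-order condition of bounded length. So by (F1) the tuple can be selected by $K'$ maps of $X$ of bounded complexity, one set of maps for each cell. We extend these maps by $0$ where $S_P(X)$ is empty.

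First use the $2bn$ voters with utilities $\sigma f^c(\cdot,t_j)$, and $\delta'=\delta/(32b)$. We obtain $K_1$-tuples $Y^1_i$ in $S_i$. Since $t_i\in S_i$, for each $i$ all but $\delta n/16$ indices $j$ satisfy
\[
\max_{y\in Y^1_i}\sigma f^c(y,t_j)\ge\sigma f^c(t_i,t_j)\qquad\text{for all } c,\sigma .
\]
Next use the $2bK_1n$ voters with utilities $\sigma f^c(y,\cdot)$, where $i\in[n]$ and $y\in Y^1_i$, and $\delta'=\delta/(32bK_1)$. We obtain $K_2$-tuples $Y^2_j$ in $S_j$. For each $j$, all but $\delta n/16$ indices $i$ satisfy
\[
\max_{y'\in Y^2_j}\sigma f^c(y,y')\ge\sigma f^c(y,t_j)\qquad\text{for all } y\in Y^1_i\text{ and all } c,\sigma .
\]
Let $Y_i$ be the concatenation of $Y^1_i$ and $Y^2_i$. Its length $K=K_1+K_2$ depends only on $\delta$ and $b$. We used $K$ maps for each cell, so the claim about simplicity holds.

By the two displays, (b) fails for at most $\delta n^2/8$ ordered pairs. Its failure is a relation of bounded complexity between $(t_i,Y_i)$ and $(t_j,Y_j)$. By Lemma~\ref{lem:regular}(b) with error $\delta/8$, it fails on at most $\delta|E|/2$ edges.
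\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

Say that a committee $C$ \emph{settles} coordinate $c$ of the edge $e=ij$ if $|f^c(x_i,x_j)-v^c_e|\le12\eta$ for some $x\in C$. It settles $e$ if it settles every coordinate of $e$. Different coordinates may be settled by different members.

\begin{lemma}\label{lem:settle}
Fix $\delta$. In polynomial time one can compute a rational committee $C$ of bounded size such that, for every $t\in\Omega^n$, all but $\delta|E|$ edges of $E_\eta(t)$ are settled by $C$.
\end{lemma}

\begin{proof}
Let $K$ come from Lemma~\ref{lem:bracket} with error $\delta/2$. Put $\beta=\delta/(8bK^2)$, take $\kappa$ from Lemma~\ref{lem:entropy}, and put $k=k_0(\kappa)$. The complexity bounds below are determined by these constants, and $\lambda$ is chosen last.

The voters are the $2b|E|$ triples $u=(e,c,\sigma)$ with $e=ij\in E$, $c\in[b]$ and $\sigma=\pm1$. Let $N$ be the least positive integer with $3(3/4)^N\le12\eta$. Define the residual and the level of a configuration by
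\[
r_u(x)=\sigma\bigl(f^c(x_i,x_j)-v^c_e\bigr),\qquad
\ell_u(x)=\bigl|\{l\in[N]:\ -2\eta\le r_u(x)\le3(3/4)^l\}\bigr| ,
\]
and let $\ell_u(C)=\max_{x\in C}\ell_u(x)$.

\medskip\noindent\textbf{Step 1: improving a committee.}
Given a rational committee $C$ of size $k$, we compute a rational configuration $x$ with this property: if $C$ fails the conclusion of the lemma, then
\begin{equation}\label{eq:improve}
\P_u[\ell_u(x)>\ell_u(C)]\ge\beta .
\end{equation}

The \emph{predictions} for $(e,c)$ are the numbers $f^c(x'_i,x'_j)$ for $x'\in C$, together with the constants $\pm(2+12\eta)$. If $(e,c)$ is unsettled, let the \emph{gap} $g_u$ of $u=(e,c,\sigma)$ be the least positive value of $\sigma(p-v^c_e)$ over all predictions $p$. Then $g_u>12\eta$. Let $\Phi_e$ be the constraint that
\begin{equation}\label{eq:constraint}
-\eta\le r_u(x)\le\tfrac23g_u\qquad\text{for some } u=(e,c,\sigma)\text{ with }(e,c)\text{ unsettled}.
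\end{equation}
This is a formula of bounded length with rational coefficients. Let $\mathcal T$ consist of the functions $(2p+q)/3$, where $p$ and $q$ range over the predictions for a common coordinate, viewed as functions of $(C_i,C_j)$. Let $M'$ be the corresponding bound in Lemma~\ref{lem:bracket}. Apply Lemma~\ref{lem:search} with $M'$ and error $\delta/(4K^2)$. Round the result to a dyadic grid in $\Omega$, depending only on $\rho$ and $\eta$, that is fine enough to change each value of $f$ by at most $\eta$. This defines $x$.

Suppose that for some $t$ more than $\delta|E|$ edges of $E_\eta(t)$ are unsettled. Take the tuples $Y_i$ of Lemma~\ref{lem:bracket}. At least $\delta|E|/2$ of these edges satisfy (a) and (b). Fix one such edge $e=ij$ and an unsettled coordinate $c$. Choose $\sigma$ so that the gap $g$ of $u=(e,c,\sigma)$ is at least the gap $g'$ of $(e,c,-\sigma)$. The predictions $p=v^c_e+\sigma g$ and $q=v^c_e-\sigma g'$ give a test value $\tau=(2p+q)/3$ with
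\[
r_u(t)\le\eta\le\frac g3\le\sigma(\tau-v^c_e)=\frac{2g-g'}3\le\frac23g .
\]
By (a), every pair in $Y_i\times Y_j$ has residual at most $2g/3$. By (b), some pair has residual at least $r_u(t)\ge-\eta$. So a uniformly random element of $\prod_iY_i$ satisfies $\Phi_e$ with probability at least $K^{-2}$. Hence some $M'$-simple configuration satisfies at least $\delta|E|/(2K^2)$ constraints, and the search finds a configuration that satisfies at least $\delta|E|/(4K^2)=\beta\cdot2b|E|$.

Each satisfied constraint supplies a different voter $u$ for which, after rounding,
\[
-2\eta\le r_u(x)\le\tfrac23g_u+\eta\le\tfrac34g_u .
\]
Let $l_0=|\{l\in[N]:g_u\le3(3/4)^l\}|$. Since $g_u>12\eta$, we have $l_0<N$. Every member of $C$ has residual below $-12\eta$ or at least $g_u$, so $\ell_u(C)\le l_0$. Moreover $r_u(x)\le3(3/4)^{l_0+1}$. For $l_0\ge1$ this follows from the last display, and for $l_0=0$ it holds because all residuals are at most $2$. Thus $\ell_u(x)\ge l_0+1$, which proves \eqref{eq:improve}.

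\medskip\noindent\textbf{Step 2: iteration.}
Start from $x^{(0)}=0$. In round $s\ge1$, find a $k$-tuple $C^{(s)}$ that is $\kappa$-undominated in $\{x^{(0)},\dots,x^{(s-1)}\}$ for the utilities $\ell_u$. It exists by Lemma~\ref{lem:committee}, and we find it by trying all $s^k$ tuples. Levels are computed exactly by (F4). Apply Step~1 to $C^{(s)}$ to obtain $x^{(s)}$. If \eqref{eq:improve} fails, output $C^{(s)}$; by Step~1 this output is correct.

By Lemma~\ref{lem:entropy}, at most $2(N+1)^{6/\beta^2}$ rounds satisfy \eqref{eq:improve}, and $N=O(\log(2+1/\eta))$. All the $x^{(s)}$ lie on the same grid, so bit lengths do not grow from round to round. The total time is polynomial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Put $\delta=\eps/3$ and compute $C$ by Lemma~\ref{lem:settle}. Let $t$ be optimal. Apply Lemma~\ref{lem:bracket} to $t$ with error $\delta$ and the test functions
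\[
f^c(x_i,x_j)+s\,\frac{\eps\eta}{2b},\qquad x\in C,\quad c\in[b],\quad s\in\mathbb Z,\quad |s|\le\frac{26b}\eps+1 .
\]
On a settled edge of $E_\eta(t)$, each $f^c(t_i,t_j)$ is within $13\eta$ of $f^c(x_i,x_j)$ for some $x\in C$. It therefore lies between two test values at distance $\eps\eta/(2b)$. If the edge satisfies (a), then $f^c(y,y')$ lies between the same two values for all $(y,y')\in Y_i\times Y_j$. So every $y\in\prod_iY_i$ is $M'$-simple over $C$ and satisfies
\[
|E_{(1+\eps/2)\eta}(y)\cap F|\ge|E_\eta(t)\cap F|-2\delta|E| .
\]
Apply Lemma~\ref{lem:search} with error $\delta$ to the constraints $e\in E_{(1+\eps/2)\eta}(x)\cap F$. Round the result so that each value of $f$ changes by at most $\eps\eta/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:consensus}}

We take the tolerance so small that approximate agreement implies exact agreement.

\begin{proof}
For $H\subseteq E$ consider the linear program
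\[
\mathrm{LP}(H):\qquad\min\ \xi\quad\text{subject to}\quad\xi\ge0,\quad
\|x_i-x_j-s_ev_{ij}\|_\infty\le\xi,\quad s_e\ge1\quad(e=ij\in H).
\]
Its value is $0$ exactly when $H\subseteq E(X)$ for some configuration $X$. By the standard size bounds for linear programs \cite[Chapter 10]{Sch}, there is an integer $B$, polynomial in the input length, such that every $\mathrm{LP}(H)$ has an optimal solution whose numerators and denominators are less than $2^B$ in absolute value. In particular, a value of at most $2^{-B}$ must be $0$. We may also assume that $1\le\|v_{ij}\|_2\le2^B$.

Use the measurement model
\begin{equation}\label{eq:direction}
f_\rho(x,y)=\frac{x-y}{\max(\|x-y\|_2,\rho)},\qquad x,y\in[-1,1]^d,
\end{equation}
with $\rho=2^{-B}$ and $\eta=2^{-3B}/(6d)$. As data, take rational points of $[-1,1]^d$ within $\eta$ of the unit vectors $\hat v_{ij}=v_{ij}/\|v_{ij}\|_2$. Let $T$ be optimal. Multiplying an optimal solution of $\mathrm{LP}(E(T))$ of the above size by $2^{-B}$ gives a configuration $t$ in the cube with $f_\rho(t_i,t_j)=\hat v_{ij}$ on $E(T)$. So Theorem~\ref{thm:general} returns $x$ for which $H=E_{2\eta}(x)\cap F$ has at least $|E(T)\cap F|-\eps|E|$ edges.

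For $e=ij\in H$ let $m_e=\max(\|x_i-x_j\|_2,\rho)\le2\sqrt d$. Then
\[
\|x_i-x_j-m_e\hat v_{ij}\|_2\le3\eta m_e\le2^{-3B}.
\]
Hence $2^{2B}x$, with $s_e=2^{2B}m_e/\|v_{ij}\|_2\ge1$ and $\xi=2^{-B}$, is feasible for $\mathrm{LP}(H)$. The value of $\mathrm{LP}(H)$ is therefore $0$, and solving it gives a rational $X$ with $H\subseteq E(X)$.
\end{proof}

\section{Proof of exact recovery}\label{sec:exact}

Now $d\ge3$ is fixed and configurations lie in $(\R^d)^n$. Repeated use of Theorem~\ref{thm:consensus} gives a few configurations that together explain almost all of $E(T)$, for every $T$. Rigidity shows that they contain exact copies of large pieces of $T$. We glue these pieces into a bounded list of candidate positions for each vertex, choose correctly at most vertices, and repair the rest.

\subsection{Shared directions force a shared shape}

The first lemma is the familiar parallel rigidity of a skew quadrilateral.

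\begin{lemma}\label{lem:rigid}
Let $T$ be in general position, and let $P,Q\subseteq[n]$ be disjoint sets of size at least two. If $x_i-x_j\in\R_{>0}(t_i-t_j)$ for all $i\in P$ and $j\in Q$, then $X$ and $T$ have the same shape on $P\cup Q$.
\end{lemma}

\begin{proof}
Write $x_i-x_j=s_{ij}(t_i-t_j)$. The four side vectors of a $4$-cycle in $T$ span a space of dimension three. So, up to scale, their only linear relation is that they sum to zero, and the four ratios $s_{ij}$ on the cycle are equal. Any two edges of the complete bipartite graph on $P,Q$ lie on a common $4$-cycle. Thus all ratios equal one number $s$, and $x_i-st_i$ is constant on $P\cup Q$.
\end{proof}

The graph $G$ need not contain any $4$-cycles. Regularity supplies them, because it extends agreement from observed pairs to unobserved pairs.

\begin{lemma}\label{lem:pieces}
Fix $k$, $\eps$ and $\delta<\eps/2$. There is a bounded $m$ with the following property. Let $T$ be in general position and let $H\subseteq E(T)$ be $\eps$-connected. Suppose that all but $\delta|E|$ edges of $H$ lie in $E(X^1)\cup\dots\cup E(X^k)$. Then there are between $2$ and $m$ disjoint vertex sets, called pieces, such that
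\begin{enumerate}
\item each piece has at least $n/m\ge2$ vertices, and at most $\delta n/\eps$ vertices lie in no piece;
\item the pieces form a connected graph when $P$ and $Q$ are joined whenever some $X^r$ has the same shape as $T$ on $P\cup Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:regular}(a), with error $\delta/2$, to the points $(t_i,x^1_i,\dots,x^k_i)$ and the $k$ relations
\[
t_i\ne t_j\quad\text{and}\quad x^r_i-x^r_j\in\R_{>0}(t_i-t_j).
\]
This partitions $[n]$ into at most $m_0$ parts, where $m_0$ is bounded. Put $m=\lceil8m_0/\delta\rceil$. For small $\lambda$ we have $n\ge2m$. The parts of size less than $n/m$ meet at most $2Dm_0n/m\le\delta|E|/2$ edges.

Call two distinct parts \emph{locked} if both have size at least $n/m$ and some $X^r$ has the same shape as $T$ on their union. Consider a homogeneous edge of $E(T)\cap E(X^r)$ between parts $P,Q$ of size at least $n/m$. The $r$th relation then holds on all of $P\times Q$. It fails on the diagonal, so $P\ne Q$, and Lemma~\ref{lem:rigid} shows that $P$ and $Q$ are locked. Hence all but $2\delta|E|=\delta Dn$ edges of $H$ join locked parts.

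Consider the graph on $[n]$ in which two vertices are adjacent when their parts are locked. At most $\delta Dn$ edges of $H$ run between its components. If every component had at most $n/2$ vertices, summing the $\eps$-connectivity condition over the components would give $\eps Dn\le2\delta Dn$, which is false. So one component has more than $n/2$ vertices, and its complement $S$ satisfies $\eps D|S|\le\delta Dn$. The parts in this component are the required pieces.
\end{proof}

\subsection{Candidate positions}

The next lemma does not use Condition~2.

\begin{lemma}\label{lem:candidates}
Fix $\eps$ and $0<\alpha<1/2$. In polynomial time one can compute sets $\Lambda_1,\dots,\Lambda_n\subset\Q^d$ of bounded size with the following property. If $T$ is in general position and $E(T)$ is $\eps$-connected, then after applying a homothety to $T$ we have $t_i\in\Lambda_i$ for all but $\alpha n$ vertices.
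\end{lemma}

\begin{proof}
Put $\delta=\alpha\eps$. Start with $F=E$ and apply Theorem~\ref{thm:consensus} with error $\delta/2$. If the output agrees with at least $\delta|E|/2$ edges of $F$, keep it, delete those edges from $F$, and repeat. Otherwise stop. We keep at most $k=\lceil2/\delta\rceil$ configurations, and we add arbitrary ones to obtain $X^1,\dots,X^k$. By the stopping rule, every $T$ has at most $\delta|E|$ edges of $E(T)$ outside $\bigcup_rE(X^r)$. Take $m$ from Lemma~\ref{lem:pieces}.

Call a homothety $\phi$ \emph{popular} if, for some $r$ and $r'$, there are at least $n/m$ indices $i$ for which the points $x^r_i$ are distinct and $\phi(x^r_i)=x^{r'}_i$. Given $r$ and $r'$, any two of these indices determine $\phi$, and there are at least $n^2/(2m^2)$ ordered pairs of them. So there are at most $2m^2k^2$ popular homotheties, and we can list them by trying all pairs of indices. Define
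\[
\Lambda_i=\{\psi(x^r_i):\ r\in[k],\ \psi\text{ is a composition of at most $m$ popular homotheties}\},
\]
where the empty composition is the identity.

Given $T$, apply Lemma~\ref{lem:pieces} with $H=E(T)$, and take a spanning tree of the graph of pieces. Each tree edge $s=PQ$ has an index $r(s)$ and a homothety $h_s$ with $t_i=h_s(x^{r(s)}_i)$ on $P\cup Q$. If $s$ and $s'$ share a piece, then $h_s^{-1}h_{s'}$ maps $x^{r(s')}_i$ to $x^{r(s)}_i$ on that piece, so it is popular. Normalize $T$ so that one $h_s$ is the identity. Then every $h_s$ is a composition of fewer than $m$ popular homotheties. Thus $t_i\in\Lambda_i$ on all pieces.
\end{proof}

\subsection{Local correction}

The remaining errors are removed by plurality voting, as in the decoding of expander codes \cite{SS}.

\begin{lemma}\label{lem:correct}
Fix $\eps$. There is a polynomial-time procedure that, given a rational configuration $X$, outputs $T$ whenever $T$ is $\eps$-supported, is in general position, and differs from $X$ at no more than $\eps n/4$ vertices.
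\end{lemma}

\begin{proof}
Take $\lambda\le\eps/8$, so that $\eps D\ge8$. In one round, every vertex $i$ considers the intersection points of pairs of nonparallel lines $x_j+\R v_{ij}$, where $j$ ranges over its neighbors. All vertices then move simultaneously, each to one of its points $w$ that maximizes $\nu_i(w;X)$. A vertex with no such point stays in place. We run $\lceil\log_2n\rceil$ rounds. Each new point comes from two old points and two directions by boundedly many arithmetic operations. So bit lengths grow by a bounded factor per round and remain polynomial.

Let $U=\{i:x_i\ne t_i\}$. If $i$ has fewer than $\eps D/2$ neighbors in $U$, then for every $w\ne t_i$,
\[
\nu_i(t_i;X)>\nu_i(t_i;T)-\tfrac12\eps D\ge\nu_i(w;T)+\tfrac12\eps D>\nu_i(w;X).
\]
Also $\nu_i(t_i;T)\ge\eps D$, so at least two edges of $E(T)$ join $i$ to vertices outside $U$. By general position their lines meet exactly at $t_i$. Hence $i$ moves to $t_i$.

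Let $U'$ be the set of wrong vertices after the round. If $|U|\le\eps n/4$, then \eqref{eq:mixing} gives
\[
\tfrac12\eps D|U'|\le e(U',U)\le\tfrac14\eps D|U'|+\lambda D\sqrt{|U||U'|}.
\]
So $|U'|\le16\lambda^2\eps^{-2}|U|\le|U|/4$, and no wrong vertex remains at the end.
\end{proof}

\subsection{Proof of Theorem \ref{thm:list}}

To choose among the candidates, we enumerate the possible vote counts. A similar enumeration is used to list decode expander codes in \cite{ST,JS}.

\begin{proof}
Put $\alpha=\eps^2/50$ and compute the sets $\Lambda_i$ of Lemma~\ref{lem:candidates}. Add arbitrary rational points so that all have the same bounded size $L\ge1$. For $p\in\Lambda_i$ and $q\in\Lambda_j$, let $W_{(i,p),(j,q)}=1$ if $ij\in E$ and $p-q\in\R_{>0}v_{ij}$, and let it be $0$ otherwise. Compute $\mathcal N$ by Lemma~\ref{lem:finite}(a) with error $\alpha$. For each $z\in\mathcal N$, let $X^z$ place each vertex $i$ at a point $p\in\Lambda_i$ that maximizes $z_{(i,p)}$. Apply Lemma~\ref{lem:correct} to each $X^z$ and output the results. There are boundedly many.

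Let $T$ be $\eps$-supported and in general position, normalized as in Lemma~\ref{lem:candidates}. There is a configuration $Y\in\prod_i\Lambda_i$ that equals $T$ outside a set $U$ of size at most $\alpha n$. Its labeling $y$ satisfies $(Wy)_{(i,p)}=\nu_i(p;Y)$. Choose $z\in\mathcal N$ with $\|Wy-z\|_1\le\alpha Dn$.

Discard the vertices in $U$, the vertices with at least $\eps D/4$ neighbors in $U$, and the vertices $i$ with $\sum_p|(Wy-z)_{(i,p)}|\ge\eps D/2$. This discards at most
\[
\alpha n+\frac{8\alpha n}\eps+\frac{2\alpha n}\eps\le\frac{\eps n}4
\]
vertices. At any other vertex, $t_i\in\Lambda_i$, and Condition~2 gives $\nu_i(t_i;Y)-\nu_i(p;Y)>\eps D/2$ for all $p\ne t_i$. Hence $z_{(i,t_i)}>z_{(i,p)}$, and $X^z$ places $i$ at $t_i$. By Lemma~\ref{lem:correct}, the output for this $z$ is $T$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:thresholds}}\label{sec:thresholds}

\begin{proof}
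Suppose that $H\subseteq E$ omits at most a fraction $\gamma'$ of the edges at each vertex, and let $|S|\le n/2$. By \eqref{eq:mixing}, the number of edges of $H$ leaving $S$ is at least
\begin{equation}\label{eq:cut}
(1-\gamma')(1-\lambda)D|S|-e(S,S)\ge\bigl(\tfrac12-\gamma'-2\lambda\bigr)D|S| .
\end{equation}

\medskip\noindent\textbf{Case $\gamma<1/2$.}
Put $\eps=(1-2\gamma)/4$ and take $\lambda\le\eps/2$. By \eqref{eq:cut}, $E(\Tnot)$ is $\eps$-connected. No three locations are collinear, so at most one good edge at $i$ supports any given $w\ne t^{(0)}_i$. The margin in Condition~2 is therefore at least
\[
(1-2\gamma)\deg(i)-1\ge(1-2\gamma-2\lambda)D\ge\eps D .
\]
So $\Tnot$ is $\eps$-supported, and Theorem~\ref{thm:list} applies.

\medskip\noindent\textbf{Case $\gamma<1/4$.}
Output any member $X$ of the list that disagrees with at most $\gamma\deg(i)$ edges at each vertex $i$. The copy of $\Tnot$ is one such member. Put $\eps'=(1-4\gamma)/4$ and take $\lambda\le\eps'/2$. By \eqref{eq:cut} with $\gamma'=2\gamma$, the set $H=E(X)\cap E(\Tnot)$ is $\eps'$-connected.

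Apply Lemma~\ref{lem:pieces} with $k=1$ and $\delta=\eps'/4$. A homothety is determined by its values at two points, so one homothety relates $X$ and $\Tnot$ on all pieces. After normalizing, $U=\{i:x_i\ne t^{(0)}_i\}$ has at most $n/4$ vertices. A vertex of $U$ has at most one edge of $H$ to the complement of $U$, since two such edges would force $x_i=t^{(0)}_i$. Thus $\eps'D|U|\le|U|$. Since $\eps'D\ge2$, the set $U$ is empty.

\medskip
For the remaining cases, let $G$ be a large complete graph and choose generic integer points.

\medskip\noindent\textbf{Case $\gamma>1/4$.}
Let $4$ divide $n$. Obtain $T'$ from $T$ by translating half of the points by a generic integer vector. The two configurations have different shapes, but the same directions inside each half. Split the edges between the halves into two $n/4$-regular graphs, and let one follow $T$ and the other $T'$. Each configuration disagrees with at most $n/4\le\gamma(n-1)$ edges at every vertex.

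\medskip\noindent\textbf{Case $\gamma>1/2$.}
We repeat the obstruction of \cite{HLV} at a set $S$ of $s=\lfloor(\gamma-\frac12)n\rfloor$ vertices. Give each vertex of $S$ two positions. Divide its edges to the complement of $S$ as evenly as possible between them. Edges outside $S$ are correct, and edges inside $S$ are arbitrary. The $2^s$ choices of positions give different shapes. Each disagrees with at most $(n+s)/2\le\gamma(n-1)$ edges at every vertex.
\end{proof}

\section{Noise and unknown orientations}\label{sec:noise}

Suppose that $\Tnot$ lies in $[-1,1]^d$ and has pairwise distances at least $\rho$. Suppose also that all but $\gamma|E|$ of the rational data $v_e\in[-1,1]^d$ are within $\eta<1/3$ of the true unit directions. Apply Theorem~\ref{thm:general} to the model \eqref{eq:direction}. Its output $x$ satisfies
\[
\|f_\rho(x_i,x_j)-f_\rho(t^{(0)}_i,t^{(0)}_j)\|_2\le3\eta
\]
on a fraction at least $1-2\gamma-\eps$ of the edges. By Lemma~\ref{lem:regular}(b), the same inequality holds for a fraction at least $1-2\gamma-2\eps$ of all pairs, observed or not. For these pairs the recovered direction is within angle $\arcsin(3\eta)$ of the true one. The bound does not depend on the geometry of $\Tnot$, and the running time is polynomial in $\log(1/\rho)$ and $\log(1/\eta)$.

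Theorem~\ref{thm:general} also applies when the camera orientations are unknown. The square of the Cayley transform is a smooth rational map $R$ from $[-1,1]^3$ onto $SO(3)$. Describe a camera by $(\omega,x)\in[-1,1]^6$. Then
\[
\bigl(R(\omega_i)^\top R(\omega_j),\ R(\omega_i)^\top f_\rho(x_i,x_j)\bigr)\in[-1,1]^{12}
\]
is a measurement model, and it records the relative rotation and the direction seen in the frame of camera $i$. So on expanders, maximum consensus over rotations and locations jointly can be approximated in polynomial time, in the sense of Theorem~\ref{thm:general}, for arbitrary relative pose data.

\end{document}
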